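\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{booktabs}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\p}{\mathbf{p}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lhat}{\widehat{L}}

\begin{document}

\title{Estimation of the Sample Size for the HyperPINN Physics Loss through a Single Application of Markov's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A hyper physics-informed neural network (HyperPINN) emulates a family of differential equations but is trained on finitely many of them. The main theorem of Cho, Cho, Jo, and Hwang gives a sample size beyond which the discretized physics loss is uniformly close to its expectation. Their proof uses covering numbers and a theorem of Baxter, and the textbook alternative uses a net, Hoeffding's inequality, and a union bound. We give a self-contained proof that needs none of these. We integrate a product of mean-one factors over the network weights and apply Markov's inequality once. Both the product and the estimate of its integral are borrowed from work on betting and portfolios. The printed theorem contains an inverted fraction and omits a normalization of the loss, and we show that it is false without repair. We prove the repaired theorem in full, with at most one quarter of the sample size and no term for the number of collocation points.
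\end{abstract}

\section{Introduction}
Estimating the parameters of a differential equation (DE) usually requires solving it many times. A physics-informed neural network (PINN) \cite{raissi} solves one equation by minimizing its squared residual, called the physics loss. HyperPINN \cite{hyperpinn} treats a whole family by letting a second network turn the parameters of the equation into the weights of a PINN. Cho \textit{et al.} \cite{cho} use this emulator to estimate parameter distributions from repeated cross-sectional data.

Training sees only finitely many sampled parameters, so one must show that the discretized physics loss is close to the expected one. Because the trained weights depend on the sample, the estimate has to hold for all weights at once. This is the main theorem of \cite{cho}, which closes the supplemental subsection ``Difference of the two physics loss functions.''

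In this paper, we prove it from two observations: 1) a certain positive integral over the cube of weights has expectation $2$, and 2) a large error at a single point persists on a shrunken copy of the cube, which makes the integral exponentially large. By Markov's inequality, such a point is unlikely to exist.

\subsection{Contribution}
\begin{itemize}
\item We prove the sample size theorem (Theorem~\ref{thm:main}) using no probability beyond independence, Fubini's theorem, and Markov's inequality. No lemma of \cite{cho} is assumed. Its layer-by-layer Lipschitz estimates are replaced by a short compactness argument.
\item We state the repairs that the printed theorem requires, justify them by counterexamples, and check that our bound implies the repaired one.
\item The same argument shows that a small discretized loss certifies a small expected loss with $\eps^{-1}$ in place of $\eps^{-2}$ in the sample size (Corollary~\ref{cor:fast}).
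\end{itemize}

\subsection{Related works}

\textbf{Uniform convergence using covers} The proof in \cite{cho} bounds a covering number, applies a theorem of Baxter \cite{baxter} at each collocation time, and takes a union bound over the times. Baxter's theorem rests in turn on symmetrization in the manner of Haussler \cite{haussler}. We know of no other proof written for HyperPINN; recent bounds for ordinary PINNs use Rademacher complexity \cite{andre,hashimoto}. The simplest existing argument that we know to apply is the standard one for Lipschitz losses, in which Hoeffding's inequality \cite{hoeffding} is summed over a finite net (e.g., \cite{sco,sutherland}). We take that argument as our benchmark.

\textbf{Averaging over parameters} Replacing a union bound by an integral is the basic idea of PAC-Bayesian analysis \cite{erven}; see \cite[Example 4.7]{alquier} for Lipschitz losses and a uniform prior. Bounding an integral from below on a shrunken copy of a convex set is the device of Blum and Kalai \cite{blum} for Cover's universal portfolio \cite{cover}. Lee \textit{et al.} \cite{lee} combine it with likelihood ratios to obtain confidence sequences for generalized linear models.

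\textbf{Concentration using betting} The product $\prod_j(1+\lambda X_j)$ is the wealth of a gambler in a fair game. Jang \textit{et al.} \cite{jang} explain how this product and the inequality $1+x\ge e^{x-x^2}$ give Hoeffding-type bounds, and they derive PAC-Bayesian bounds from it. The papers \cite{jang,lee} are the closest to ours in method: we join the product of the first to the shrunken set of the second. For the present theorem, their remaining tools (the variational formula for relative entropy, regret bounds, and Ville's inequality) can all be dropped.

\section{Methods}

\subsection{Description of the two physics losses}
Consider the DE $\mathbf{y}'(t)=f[\mathbf{y}(t),\p,t]$, where $f$ is Borel measurable and $\p$ has distribution $\mathcal{D}$ on a compact box $\mathcal{P}\subset\mathbb{R}^{n_p}$. HyperPINN consists of two fully connected networks with activation $\sigma$ and affine output layers. The hypernetwork $h(\p;\theta)$ outputs the weights and biases $w$ of the main network $m(t;w)$. If the layers of $h$ have widths $g_1,\dots,g_{k+1}$, its own weights and biases range over
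\begin{equation*}
\Theta=[-R,R]^d,\qquad d=\sum_{i=1}^{k}(g_ig_{i+1}+g_{i+1}),
\end{equation*}
where $R>0$. We write $\mathcal{W}=h(\mathcal{P}\times\Theta)$.

For fixed collocation times $t_1^c,\dots,t_{T_{col}}^c$, define
\begin{align*}
r_i(w,\p)&=\partial_t m(t_i^c;w)-f[m(t_i^c;w),\p,t_i^c],\\
\ell_i(w,\p)&=|r_i(w,\p)|^2,\\
\bar\ell(\theta,\p)&=\frac{1}{T_{col}}\sum_{i=1}^{T_{col}}\ell_i(h(\p;\theta),\p).
\end{align*}
Given independent samples $\p_1,\dots,\p_N$ from $\mathcal{D}$, the expected and discretized physics losses are
\begin{equation*}
L(\theta)=\E_{\p\sim\mathcal{D}}\,\bar\ell(\theta,\p),\qquad
\Lhat(\theta)=\frac1N\sum_{j=1}^{N}\bar\ell(\theta,\p_j).
\end{equation*}
In the analysis of \cite{cho}, our $\theta$, $N$, $L$, and $\Lhat$ are called $\theta_h$, $N_p$, $L_{\text{physics}}$, and $L_{\text{physics(disc)}}$.

The sample size is expressed through positive constants $L_h$, $L_\ell$, and $B$ such that
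\begin{equation}\label{eq:constants}
\begin{aligned}
\|h(\p;\theta)-h(\p;\theta')\|_1&\le L_h\|\theta-\theta'\|_1,\\
|\ell_i(w,\p)-\ell_i(w',\p)|&\le L_\ell\|w-w'\|_1,\\
\ell_i(w,\p)&\le B
\end{aligned}
\end{equation}
for all $i$, $\p\in\mathcal{P}$, $\theta,\theta'\in\Theta$, and $w,w'\in\mathcal{W}$. Their existence is proved in Lemma~\ref{lem:constants}. Put $K=L_\ell L_h$. Then $\bar\ell$ takes values in $[0,B]$ and is $K$-Lipschitz in $\theta$ for the norm $\|\cdot\|_1$.

\subsection{Description of the statement to be proved}\label{sec:statement}
The theorem printed in \cite{cho} asserts that $|\Lhat-L|\le\eps$ with probability at least $1-\delta$ when
\begin{equation}\label{eq:printed}
N\ge\max\left\{\frac{64d}{\eps^2}\log\Big(\frac{\eps}{4Kd}\cdot\frac{T_{col}}{\delta}\Big),\ \frac{16}{\eps^2}\right\}.
\end{equation}
This is false as written. Three points need attention, and the Supplemental materials give a counterexample for each.

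1) The covering number behind Eq.~(\ref{eq:printed}) is inverted and lacks the factor $R$. The grid used in \cite{cho} approximates each weight to within $\eps/(16Kd)$, which takes at least $q=\lceil 16KRd/\eps\rceil$ values per weight. With this count, the argument of \cite{cho} gives the condition
\begin{equation}\label{eq:repaired}
N\ge\max\left\{\frac{64}{\eps^2}\log\frac{4\,T_{col}\,q^d}{\delta},\ \frac{16}{\eps^2}\right\}.
\end{equation}

2) Baxter's theorem concerns losses in $[0,1]$, so $B=1$ is tacitly assumed.

3) The constant $L_\ell$ has to exist for the statement to have a meaning. The loss contains $\sigma'$, and Lipschitz continuity of $\sigma$ is not enough. The proof of \cite[Lemma 1]{cho} tacitly uses that $\sigma'$ is Lipschitz and that $f$ is bounded in $\p$.

The repaired theorem therefore reads as follows: under Eq.~(\ref{eq:constants}) with $B=1$, Eq.~(\ref{eq:repaired}) implies $\sup_\Theta|\Lhat-L|\le\eps$ with probability at least $1-\delta$. We prove a stronger statement, valid for every $B$.

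\section{Results}
The proof has three steps: 1) the constants in Eq.~(\ref{eq:constants}) exist, 2) the loss is nearly constant on a shrunken cube, and 3) Markov's inequality applies to one integral.

\subsection{Existence of the constants}
\begin{lemma}\label{lem:constants}
Suppose that $\sigma$ has a locally Lipschitz derivative. Suppose also that, uniformly in $i$ and $\p$, the values $f[0,\p,t_i^c]$ are bounded and the maps $w\mapsto f[m(t_i^c;w),\p,t_i^c]$ are Lipschitz on $\mathcal{W}$. Then Eq.~(\ref{eq:constants}) holds with finite constants that do not depend on $\mathcal{D}$.
\end{lemma}
\begin{proof}
The maps $h$ and, by the chain rule, $\partial_t m$ are built from their arguments by sums, products, $\sigma$, and $\sigma'$. They are therefore locally Lipschitz, and hence Lipschitz on compact sets. This gives $L_h$ and shows that $\mathcal{W}$ is compact. It also gives a common Lipschitz constant $C$ for the maps $r_i(\cdot,\p)$ on $\mathcal{W}$. Since $0=h(\p;0)\in\mathcal{W}$ and $r_i(0,\p)=-f[0,\p,t_i^c]$, these maps have a common bound $S$. Take $B=S^2$ and $L_\ell=2SC$.
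\end{proof}

\subsection{Shrinking the cube of weights}
Let $\mu$ be the uniform probability measure on $\Theta$. For $\eps>0$, put
\begin{equation*}
A=\max\{1,\ 8KRd/\eps\}.
\end{equation*}
\begin{lemma}\label{lem:shrink}
Suppose that Eq.~(\ref{eq:constants}) holds. For each $\theta\in\Theta$, the cube $Q_\theta=\theta+(\Theta-\theta)/A$ lies in $\Theta$, has measure $\mu(Q_\theta)=A^{-d}$, and satisfies
\begin{equation*}
|\bar\ell(u,\p)-\bar\ell(\theta,\p)|\le\eps/4\qquad(u\in Q_\theta,\ \p\in\mathcal{P}).
\end{equation*}
\end{lemma}
\begin{proof}
The first two claims follow from convexity and scaling. For the third, $K\|u-\theta\|_1\le 2KRd/A\le\eps/4$.
\end{proof}

\subsection{Uniform closeness of the two losses}
We use the elementary inequality
\begin{equation}\label{eq:elementary}
1+x\ge e^{x-x^2}\qquad(|x|\le1/2).
\end{equation}
It holds because $\log(1+x)-x+x^2$ vanishes at $0$ and its derivative $x(1+2x)/(1+x)$ has the sign of $x$ for $x>-1/2$.

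\begin{theorem}\label{thm:main}
Suppose that Eq.~(\ref{eq:constants}) holds. Let $\eps>0$, $0<\delta<1$, and
\begin{equation}\label{eq:main}
N\ge\frac{16B^2}{\eps^2}\Big(d\log A+\log\frac2\delta\Big).
\end{equation}
Then, with probability at least $1-\delta$,
\begin{equation*}
|\Lhat(\theta)-L(\theta)|\le\eps\quad\text{for all }\theta\in\Theta.
\end{equation*}
\end{theorem}
\begin{proof}
Dividing $\bar\ell$, $K$, and $\eps$ by $B$, we may assume $B=1$. We may also assume $\eps<1$, as the claim is otherwise trivial. For each $u\in\Theta$, the variables $X_j(u)=\bar\ell(u,\p_j)-L(u)$ are independent, have mean zero, and lie in $[-1,1]$. Thus the positive products
\begin{equation*}
W_\pm(u)=\prod_{j=1}^N\Big(1\pm\frac\eps4X_j(u)\Big)
\end{equation*}
have mean $1$, and by Fubini's theorem $M=\int_\Theta(W_++W_-)\,d\mu$ has mean $2$.

Suppose that $|\Lhat(\theta)-L(\theta)|>\eps$ for some $\theta$. By Lemma~\ref{lem:shrink}, $|\Lhat-L|\ge\eps/2$ throughout $Q_\theta$. On that cube, Eq.~(\ref{eq:elementary}) applied to the product whose sign is that of $\Lhat-L$ gives
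\begin{equation*}
W_++W_-\ge\exp\Big(\frac{N\eps}{4}|\Lhat-L|-\frac{N\eps^2}{16}\Big)\ge e^{N\eps^2/16}.
\end{equation*}
Hence $M\ge A^{-d}e^{N\eps^2/16}\ge2/\delta$. By Markov's inequality, this has probability at most $\delta$.
\end{proof}

\subsection{Comparison with earlier bounds and proofs}
Let $B=1$. Since $A\le q$, the right-hand side of Eq.~(\ref{eq:main}) is at most one quarter of that of Eq.~(\ref{eq:repaired}). Theorem~\ref{thm:main} therefore contains the repaired theorem.

One could instead repair Eq.~(\ref{eq:printed}) by only inverting the fraction $\eps/(4Kd)$ and regarding $R$ as absorbed in the Lipschitz constants, so that $K\ge\max\{1,R\}$. This version follows as well. For $\eps<1$, the number $a=4Kd/\eps$ is at least $4\max\{1,R\}$, so $A\le a^2$ and $2\le a$. The right-hand side of Eq.~(\ref{eq:main}) is then at most $48d\,\eps^{-2}\log(aT_{col}/\delta)$.

Table~\ref{table:tools} compares the proofs. In ours, the volume of one cube replaces the construction and counting of a net, and the identity $\E W_\pm=1$ with Eq.~(\ref{eq:elementary}) replaces Hoeffding's bound on the moment generating function. No tail bound is ever proved for an individual weight vector.

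\begin{table}[t]\centering
\caption{{\bf Tools used by the three proofs,} including those inside cited results. All three need Eq.~(\ref{eq:constants}) and Markov's inequality.}\label{table:tools}
\begin{tabular}{lccc}
\toprule
Tool & Ref.~\cite{cho} & Textbook & Here\\
\midrule
Symmetrization & yes & no & no\\
Net and its cardinality & yes & yes & no\\
Hoeffding's inequality & yes & yes & no\\
Union bound over a net & yes & yes & no\\
Union bound over times & yes & no & no\\
Integral of a product over $\Theta$ & no & no & yes\\
\bottomrule
\end{tabular}
\end{table}

A reader who takes Hoeffding's inequality for granted still needs no net. For $B=1$ and fixed $u$, that inequality states that $\Prob(|\Lhat(u)-L(u)|\ge s)\le2e^{-2Ns^2}$ for $s>0$ \cite{hoeffding}. Lemma~\ref{lem:shrink} and Fubini's theorem then reduce the proof to
\begin{align*}
A^{-d}\,\Prob\Big(\sup_\Theta|\Lhat-L|>\eps\Big)
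&\le\E\,\mu\{|\Lhat-L|\ge\eps/2\}\\
&\le2e^{-N\eps^2/2},
\end{align*}
which improves the constant $16$ in Eq.~(\ref{eq:main}) to $2$.

\section{Application to trained emulators}
The experiments in \cite{cho} use $\sigma=\tanh$ with the exponential, logistic, and Lorenz equations. In each case, $f$ is a polynomial in $\mathbf{y}$ whose coefficients are bounded on the parameter box. Since $m(t_i^c;\cdot)$ is bounded and Lipschitz on $\mathcal{W}$, Lemma~\ref{lem:constants} applies. Theorem~\ref{thm:main} thus covers every training procedure whose output lies in $\Theta$.

In practice, one mainly wants to know that $L$ is small when $\Lhat$ is small. Bounds of this relative type are classical \cite{haussler}. Here one is obtained by changing the coefficient in the product.

\begin{corollary}\label{cor:fast}
Suppose that Eq.~(\ref{eq:constants}) holds, $\eps>0$, $0<\delta<1$, and
\begin{equation*}
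N\ge\frac{4B}{\eps}\Big(d\log A+\log\frac1\delta\Big).
\end{equation*}
Then, with probability at least $1-\delta$, we have $L(\theta)\le3\Lhat(\theta)+2\eps$ for all $\theta\in\Theta$.
\end{corollary}
\begin{proof}
Again assume $B=1$. The positive product $V(u)=\prod_j(1-X_j(u)/2)$ has mean $1$. Since $X_j(u)^2\le|X_j(u)|\le\bar\ell(u,\p_j)+L(u)$, Eq.~(\ref{eq:elementary}) gives $V\ge e^{N(L-3\Lhat)/4}$. If $L-3\Lhat>2\eps$ at some $\theta$, then $L-3\Lhat\ge\eps$ on $Q_\theta$ by Lemma~\ref{lem:shrink}. In that case $\int V\,d\mu\ge A^{-d}e^{N\eps/4}\ge1/\delta$, which has probability at most $\delta$.
\end{proof}

\section{Conclusion}
We proved the repaired sample size theorem of \cite{cho} by computing the mean of one integral and bounding that integral from below. The argument is self-contained and gives a smaller sample size than the original one. Its advantage over the textbook proof lies in the number of ingredients, not in the order of the bound.

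Two limitations are shared with \cite{cho}. First, $K$ and $B$ can be very large for deep networks, so the bound does not certify the sample sizes used in the experiments there. Second, the theorem concerns only the sampling of parameters. It does not control the residual between collocation times or guarantee that training finds a small loss.

\begin{thebibliography}{99}
\bibitem{alquier} P. Alquier, ``User-friendly introduction to PAC-Bayes bounds,'' arXiv:2110.11216, 2021.
\bibitem{andre} S. Andre-Sloan, D. Kumar, A. F. Frangi, and A. Mukherjee, ``Generalization bounds for physics-informed neural networks for the incompressible Navier-Stokes equations,'' arXiv:2603.23072, 2026.
\bibitem{baxter} J. Baxter, ``A model of inductive bias learning,'' \emph{J. Artif. Intell. Res.}, vol. 12, pp. 149--198, 2000.
\bibitem{blum} A. Blum and A. Kalai, ``Universal portfolios with and without transaction costs,'' \emph{Mach. Learn.}, vol. 35, pp. 193--205, 1999.
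\bibitem{cho} H. Cho, S. W. Cho, H. Jo, and H. J. Hwang, ``Estimation of system parameters including repeated cross-sectional data through emulator-informed deep generative model,'' arXiv:2412.19517, 2024.
\bibitem{cover} T. M. Cover, ``Universal portfolios,'' \emph{Math. Finance}, vol. 1, pp. 1--29, 1991.
\bibitem{hyperpinn} F. de Avila Belbute-Peres, Y. Chen, and F. Sha, ``HyperPINN: Learning parameterized differential equations with physics-informed hypernetworks,'' arXiv:2111.01008, 2021.
\bibitem{hashimoto} Y. Hashimoto and T. Iwata, ``Unified generalization analysis for physics informed neural networks,'' arXiv:2605.13260, 2026.
\bibitem{haussler} D. Haussler, ``Decision theoretic generalizations of the PAC model for neural net and other learning applications,'' \emph{Inform. Comput.}, vol. 100, pp. 78--150, 1992.
\bibitem{hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, pp. 13--30, 1963.
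\bibitem{jang} K. Jang, K.-S. Jun, I. Kuzborskij, and F. Orabona, ``Tighter PAC-Bayes bounds through coin-betting,'' in \emph{Proc. COLT}, 2023, arXiv:2302.05829.
\bibitem{lee} J. Lee, S.-Y. Yun, and K.-S. Jun, ``A unified confidence sequence for generalized linear models, with applications to bandits,'' in \emph{Proc. NeurIPS}, 2024, arXiv:2407.13977.
\bibitem{raissi} M. Raissi, P. Perdikaris, and G. E. Karniadakis, ``Physics-informed neural networks: A deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations,'' \emph{J. Comput. Phys.}, vol. 378, pp. 686--707, 2019.
\bibitem{sco} S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan, ``Stochastic convex optimization,'' in \emph{Proc. COLT}, 2009.
\bibitem{sutherland} D. J. Sutherland, ``Infinite $\mathcal{H}$ with covering numbers,'' lecture notes for CPSC 532D, ch. 4, University of British Columbia, 2025.
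\bibitem{erven} T. van Erven, ``PAC-Bayes mini-tutorial: A continuous union bound,'' arXiv:1405.1580, 2014.
\end{thebibliography}

\appendix[Supplemental materials]

The following examples justify the three points of Section~\ref{sec:statement}. They are not used in the proof. Each satisfies the hypotheses printed in \cite{cho}: bounded weights and parameters, a Lipschitz activation, and a Lipschitz dependence of $f$ on $w$. We take scalar $y$, $p\in[0,1]$, the single collocation time $0$, and
\begin{align*}
m(t;w)&=w_1\sigma(w_2t+w_3)+w_4,\\
h(p;\theta)&=v\,\sigma(\alpha p+\beta)+b,
\end{align*}
where $v,b\in\mathbb{R}^4$ and $\theta=(\alpha,\beta,v,b)$. Thus $\partial_tm(0;w)=w_1w_2\sigma'(w_3)$.

\subsection{Failure of the printed sample size}
Let $\sigma=\tanh$, $R=1/4$, and $f[y,p,t]=cp$ with $c>0$. Let $p$ be uniform on $\{0,1\}$. Then $|\partial_tm(0;w)|\le1/4$ on $\mathcal{W}$, and $\bar\ell(0,p)=c^2p$ almost surely.

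Take $c=1/2$, so that $B=1$ is valid, and $\eps=4/\sqrt N$. The variable $\Lhat(0)-L(0)$ has standard deviation $1/(8\sqrt N)$. By the central limit theorem,
\begin{equation*}
\Prob\big(|\Lhat(0)-L(0)|>\eps\big)\longrightarrow\gamma:=\Prob(|G|>32)>0,
\end{equation*}
where $G$ is standard normal. Fix $\delta=\gamma/2$. For large $N$, the logarithm in Eq.~(\ref{eq:printed}) is negative, so $N=16/\eps^2$ satisfies that condition. Yet the failure probability exceeds $\delta$, even at the single point $\theta=0$.

\subsection{Necessity of the bound on the loss}
In the same example, fix $\eps=\delta=1/2$ and let $c\to\infty$. The proof of Lemma~\ref{lem:constants} gives $K=O(c)$, so Eq.~(\ref{eq:repaired}) asks for only $O(\log c)$ samples. However, for every odd $N<c^2$,
\begin{equation*}
|\Lhat(0)-L(0)|\ge\frac{c^2}{2N}>\eps
\end{equation*}
with probability one. Hence Eq.~(\ref{eq:repaired}) is not sufficient without a normalization of the loss.

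\subsection{Insufficiency of a Lipschitz activation}
Let $U$ be an open dense subset of $(0,2)$ of Lebesgue measure at most $1/4$, and let $J=(-2,0)\cup U$. The activation $\sigma(x)=\int_0^x\mathbf{1}_J(z)\,dz$ is $1$-Lipschitz and equals $x$ on $[-2,0]$. We take $\sigma'=\mathbf{1}_J$, which is its derivative almost everywhere and at every point of $J$. Let $R=1$ and $f=0$, and let $p$ be uniform on $(0,1)$. The loss is then bounded.

For $s\in(0,1)$, let $\theta_s$ have $\alpha=-1$, $\beta=0$, $v=(0,0,-1,0)$, and $b=(1,1,s,0)$. Then $h(p;\theta_s)=(1,1,p+s,0)$ and $\bar\ell(\theta_s,p)=\mathbf{1}_U(p+s)$, so $L(\theta_s)\le1/4$. For any sample, the finitely many sets $\{s\in(0,1):p_j+s\in U\}$ are open and dense in $(0,1)$, so they have a common point $s$. There $\Lhat(\theta_s)=1$. Thus $\sup_\Theta|\Lhat-L|\ge3/4$ for every $N$, and no sample size suffices.

\end{document}
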